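# Align & Reverse: The Worst-Case Error of Representation Alignment in Diffusion and Flow-based Inverse Solvers

Claude

*Autonomous unpublished manuscript*

## Abstract

Representation alignment (REPA) can regularize an inverse problem solver at inference time. The sampler ascends the patchwise cosine between an alignment head and proxy features computed from the measurement. The existing analysis rests on two quantities, the error $a$ of the proxy and the misalignment $\mu$ of the head. We determine what they guarantee about the final sample when the posterior score is exact and the head is Bayes-optimal. For the reverse SDE with $N$ patches and guidance strength $\lambda$, the worst-case squared feature error is

$$\Theta\big(\min\{1,\ a+\lambda\sqrt{a\mu}+(\lambda+N)\mu\}\big),$$

with absolute constants. As $\lambda\downarrow0$ it tends to exactly $\min\{4,a+2N\mu\}$, although the unguided error is at most $a$. In particular, arbitrarily weak guidance can turn a mean cosine near $+1$ into one near $-1$. Stopping guidance when the head loses confidence removes the dependence on $N$. For the deterministic flow sampler no guarantee is possible: its worst-case error is maximal for all $a,\mu,\lambda>0$.

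## 1 Introduction

A diffusion model trained with REPA [1] has a head that predicts, from a noisy state, the self-supervised features of the clean image. Sfountouris, Daras and Giampouras [2] use this head to solve inverse problems. They compute proxy features from the measurement and, at each sampling step, increase the cosine between the head and the proxy. This improves the perceptual quality of several solvers.

Their analysis has two parts. One bounds a feature discrepancy in terms of the alignment that a reconstruction attains. The other shows that a single update contracts near the clean latent. Both hold up to two error terms, ApproxErr for the proxy and MisREPA for the head, which are expected to be small.

Neither result follows the sampler to its output. This leaves a gap, because guidance acts on a *prediction* of the final features, and the cosine discards the confidence of that prediction. We therefore ask:

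> *How small must the proxy error and the misalignment be for alignment of the representation to yield an aligned sample?*

**Contributions.**

- We prove an end-to-end guarantee for REPA-guided posterior sampling with the reverse SDE. It is independent of the signal and feature dimensions and needs no smoothness or conditioning assumptions.
- We prove a matching lower bound in every regime of $(a,\mu,\lambda,N)$ and find the exact worst case in the limit of weak guidance.
- We show that a stopping rule based on the confidence of the head removes the term $N\mu$.
- We show that the flow sampler can fail completely, however small the two errors are.

## 2 Related Work

### 2.1 Diffusion & Flow-based Samplers

We use the coordinates of stochastic localization [3]. For an interpolant $x_t=\alpha_tX+\sigma_t\varepsilon$, put $s=\alpha_t^2/\sigma_t^2$ and $Z_s=\alpha_tx_t/\sigma_t^2$. Then $Z_s$ is distributed as $sX+B_s$, where $B$ is an independent Brownian motion, and sampling runs toward $s=\infty$. Given a measurement $Y$, let

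$$\hat x^Y(s,z)=\mathbb E[X\mid sX+B_s=z,\ Y].$$

The posterior score is $\hat x^Y-z/s$. Adding a field $b(s,z)$ to it gives the guided reverse SDE and the guided flow:

$$dZ_s=(\hat x^Y+b)\,ds+dW_s, \tag{1}$$

$$\dot Z_s=\tfrac12\big(Z_s/s+\hat x^Y+b\big). \tag{2}$$

The output is $\hat X=\lim_{s\to\infty}Z_s/s$.

### 2.2 Guidance with Aligned Representations

Besides [2], the alignment head is used at inference time by Zu et al. [4] and in REPA-G [5]. The latter adds the cosine gradient to the score of an SDE sampler and, under additional assumptions, identifies the output with a tilted distribution. It is known that the minimizer of the cosine loss is the normalized conditional mean [6, Proposition 1]. We know of no earlier worst-case bound, upper or lower, on the output of the guided sampler in terms of the two error terms.

### 2.3 Guarantees for Guided Sampling

Guidance need not sample the intended tilt [7, 8], although classifier guidance preserves the target support under convexity assumptions [9]. The closest positive result is due to Jiao, Chen and Li [10]: guiding the SDE by the logarithm of a conditional expected reward improves that reward. It does not apply here, because the REPA head is normalized and does not see the measurement.

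Our upper bound uses Girsanov's theorem, as in [11], with a localization in the spirit of [12]. Li et al. [13] show that a small, adversarially chosen score error can ruin a deterministic sampler in total variation. In our flow example the score is exact and the head is optimal. Our constructions also use the observation that diffusion resolves separated scales one after another [14], together with scale functions of one-dimensional diffusions [15].

## 3 Problem Setting

An *instance* consists of:

- a signal $X\in\mathbb R^d$ with $\mathbb E|X|<\infty$ and a measurement $Y$, with any joint law;
- a measurable encoder $f=(f_1,\dots,f_N)$, whose patch features are unit vectors in $\mathbb R^D$;
- a proxy $c=c(Y)=(c_1,\dots,c_N)$, also made of unit vectors.

Here $|\cdot|$ is the Euclidean or Frobenius norm. The Bayes-optimal head is

$$u_n=\frac{m_n}{|m_n|},\qquad m_n(s,z)=\mathbb E[f_n(X)\mid sX+B_s=z].$$

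We call $|m_n|$ its *confidence*. As in [2], the head is trained on the prior. Fix any $s_0>0$. The sampler starts from the exact law of $Z_{s_0}$ given $Y$. It then uses the score of the tilted distribution of [2], that is,

$$b=\frac\lambda N\sum_{n=1}^N\nabla_z\langle c_n,u_n\rangle. \tag{3}$$

**On class labels.** We allow class-conditional models. The measurement may contain a label with finitely many values, on which the encoder and all conditional expectations also depend. Labels are used only to mix instances in Theorem 4.5.

**On degenerate trajectories.** A trajectory *fails* if it explodes, reaches a zero of some $m_n$, or has no limit $\hat X$. A failure is charged the maximal error. None of our lower bounds counts a failed trajectory.

## 4 Theoretical Results

We first record the two error terms of [2], averaged over the data, and the quantity that they should control.

**Definition 4.1 (Proxy error and misalignment).** Let

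$$\mathrm{ApproxErr}=\tfrac1N\mathbb E|f(X)-c|^2,$$

$$\mathrm{MisREPA}=\tfrac1N\mathbb E|f(X)-u(s_0,Z_{s_0})|^2=\tfrac2N\sum_n\big(1-\mathbb E|m_n(s_0,Z_{s_0})|\big),$$

where $Z_{s_0}=s_0X+B_{s_0}$.

By Jensen's inequality, the misalignment at every lower noise level is at most MisREPA.

**Definition 4.2 (Output error).** Let $\mathrm{Err}=\frac1N\mathbb E|f(\hat X)-c|^2\in[0,4]$. Let $\mathcal W_{\rm sde}(a,\mu,\lambda,N)$ be its supremum under (1) and (3), over all $d$ and all instances with $\mathrm{ApproxErr}\le a$ and $\mathrm{MisREPA}\le\mu$. Define $\mathcal W_{\rm flow}$ in the same way from (2).

The mean patch cosine between output and proxy is $1-\mathrm{Err}/2$, so Err measures what guidance tries to improve. Exact posterior sampling has $\mathrm{Err}=\mathrm{ApproxErr}$. Replacing $c$ by the true features $f(X)$ changes $\sqrt{\mathrm{Err}}$ by at most $\sqrt a$.

**An End-to-End Guarantee.** Let TV be the total variation distance between the laws of $(\hat X,Y)$ and $(X,Y)$.

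**Theorem 4.3.** *If $\mathrm{ApproxErr}\le a$ and $\mathrm{MisREPA}\le\mu$, the guided SDE satisfies*

$$\mathrm{TV}\le\tfrac12\Big(\sqrt{N\mu}+\sqrt{5\lambda(\sqrt{a\mu}+3\mu)}\Big)^2,\qquad \mathrm{Err}\le a+4\,\mathrm{TV}.$$

*If guidance is switched off permanently when $\min_n|m_n|\le\frac12$ first holds, then $\mathrm{TV}\le5\lambda(\sqrt{a\mu}+3\mu)$.*

The proof is in Appendix A.1. The first bound does not vanish as $\lambda\downarrow0$. The next result shows that it cannot.

**Reversal under Weak Guidance.**

**Proposition 4.4.** *Let $D\ge4$, $N\ge1$ and $\lambda,\epsilon>0$. There is an inpainting problem with a Gaussian prior for which*

$$\mathrm{ApproxErr}\le\epsilon,\qquad \mathrm{MisREPA}\le\tfrac2N+\epsilon,$$

*and the guided SDE has $\mathrm{Err}\ge4-\epsilon$.*

The proof is in Appendix A.3. For $N=256$, the head has mean cosine $0.996$ or more with the clean features at every noise level, and the proxy is almost exact. Yet the guided output has mean cosine near $-1$ with both the proxy and the truth. The MMD of [2], which is the squared distance between mean patch features, rises from $0$ to nearly $4(1-1/N)^2$.

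**The Worst-Case Law.**

**Theorem 4.5.** *Let $D\ge4$. For all $a,\mu,\lambda>0$ and $N\ge1$,*

$$\mathcal W_{\rm sde}(a,\mu,\lambda,N)\asymp\min\{1,\ a+\lambda\sqrt{a\mu}+(\lambda+N)\mu\},$$

*with absolute constants. Moreover,*

$$\lim_{\lambda\downarrow0}\mathcal W_{\rm sde}(a,\mu,\lambda,N)=\inf_{\lambda>0}\mathcal W_{\rm sde}(a,\mu,\lambda,N)=\min\{4,\ a+2N\mu\}.$$

The proof is in Appendix A.4. This answers our question for the SDE. The two error terms certify a small output error exactly when $a$, $\lambda\sqrt{a\mu}$, $\lambda\mu$ and $N\mu$ are all small. The last condition says that the misalignment must be small when *summed* over the patches.

**Flow-based Samplers.** Algorithm 1 of [2] takes deterministic flow steps. For the flow, no smallness condition on the two errors suffices.

**Theorem 4.6.** *Let $D\ge2$. For all $a,\mu,\lambda>0$ and $N\ge1$, we have $\mathcal W_{\rm flow}(a,\mu,\lambda,N)=4$. This holds already for finitely supported priors on $\mathbb R$. It also holds if $u_n$ is replaced by $m_n$ in (3).*

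The proof is in Appendix A.5. On the same instances, Theorem 4.3 places the guided SDE arbitrarily close to the posterior as $a,\mu\to0$.

## 5 Worst-Case Instances

The lower bounds come from three constructions, which we describe informally here.

| Construction | Sampler | ApproxErr | MisREPA | Err |
|---|---|---|---|---|
| One uncertain patch | SDE | $\to0$ | $\le 2/N+o(1)$ | $\to4$ |
| Ladder, $\lambda\Delta(\theta+\Delta)\gtrsim1$ | SDE | $\le\theta^2$ | $O(\Delta^2)$ | $\Omega(1)$ |
| Cantor prior | Flow | $\to0$ | $\to0$ | $\to4$ |

**One uncertain patch.** The conditional mean of one patch stays near the origin while its direction turns many times. Each turn lets guidance bias one coordinate of the sample. Together these biases make a rare event almost certain, and on that event all patches have the wrong features.

**The ladder.** At each step the sampler either stops or moves to a state that is less certain but has a better cosine. Under the posterior it soon stops. Under guidance it climbs to the top with constant probability.

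**The Cantor prior.** The head changes by about $\epsilon$ at each of $K$ scales, which costs about $K\epsilon^2$ in misalignment. The flow never refreshes its noise, so the pushes add up in proportion to $K\epsilon$.

## 6 Conclusions

We determined the worst-case output error of REPA-guided posterior sampling in terms of the two quantities used to justify it. The guarantee favors stochastic sampling and a head that also reports its confidence, as a head trained by least squares does.

Our results concern continuous time, a constant guidance weight, a fixed proxy and an optimal head. The lower bounds use widely separated scales and specially built encoders. They do not conflict with the empirical gains of [2] on approximate solvers. They show that a guarantee for REPA outside the regime of Theorem 4.5 must use more than ApproxErr and MisREPA.

## A Appendix

### A.1 Proof of Theorem 4.3

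Work under the unguided law $P$, where $Z_s=sX+B_s$ and $\hat X=X$. By the innovations theorem, $Z$ solves (1) with $b=0$, for a Brownian motion $W$ in the filtration of $(Y,Z)$.

Put $M_s=m(s,Z_s)$ and $J_s=\nabla_zm(s,Z_s)$. In the filtration of $Z$ alone, together with the label if there is one, $M$ is a bounded continuous martingale with limit $f(X)$. Hence

$$\mathbb E\int_{s_0}^\infty|J_s|^2ds=\mathbb E|f(X)-M_{s_0}|^2=\sum_n\big(1-\mathbb E|M_{n,s_0}|^2\big)\le N\mu. \tag{4}$$

Write $c-M_s=(c-f(X))+(f(X)-M_{s_0})+(M_{s_0}-M_s)$. Doob's inequality gives

$$\Big\|\sup_{s\ge s_0}|c-M_s|\Big\|_{L^2}\le\sqrt{Na}+3\sqrt{N\mu}. \tag{5}$$

Fix $\kappa\in(0,1)$, and let $\tau_\kappa$ be the first $s\ge s_0$ with $\min_n|M_{n,s}|\le\kappa$. Each $1-|M_n|$ is a nonnegative supermartingale, so the maximal inequality and a union bound give

$$P(\tau_\kappa<\infty)\le\frac{N\mu}{2(1-\kappa)}. \tag{6}$$

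Let $\Pi_n$ project onto the orthogonal complement of $M_n$. Then $\nabla_z\langle c_n,u_n\rangle=J_n^\top\Pi_n(c_n-M_n)/|M_n|$. Before $\tau_\kappa$ we therefore have

$$|b|\le\frac{\lambda}{N\kappa}\,|J|\,|c-M|.$$

Let $I_s=\int_{s_0}^s|b|^2$, and let $\tau$ be the minimum of $\tau_\kappa$ and the time at which $I$ reaches $1$. By Cauchy–Schwarz, (4) and (5),

$$\mathbb E\sqrt{I_\tau}\le\frac\lambda\kappa\big(\sqrt{a\mu}+3\mu\big). \tag{7}$$

This step does not require $M$ to be a martingale given $Y$.

Put $\Xi_s=\int_{s_0}^s\langle b,dW\rangle$ and $L=\exp(\Xi_\tau-I_\tau/2)$. By Itô's formula, the drift of $(\epsilon+\Xi^2+I)^{1/2}$ is at most $dI/\sqrt{\epsilon+I}$. Letting $\epsilon\downarrow0$ gives $\mathbb E|\Xi_\tau|\le2\mathbb E\sqrt{I_\tau}$, a case of Davis's inequality. Since $\mathbb E\Xi_\tau=0$ and $I_\tau\le1$,

$$\mathbb E(1-L)^+\le\mathbb E\,\Xi_\tau^-+\tfrac12\mathbb EI_\tau\le\tfrac32\mathbb E\sqrt{I_\tau}.$$

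The coefficients of (1) are locally Lipschitz away from the zeros of the $m_n$. By uniqueness and Girsanov's theorem, the guided law equals $L\cdot P$ on $\{\tau=\infty\}$. Thus

$$\mathrm{TV}\le P(\tau_\kappa<\infty)+P(I_\tau=1)+\mathbb E(1-L)^+\le\frac{N\mu}{2(1-\kappa)}+\frac{5\lambda(\sqrt{a\mu}+3\mu)}{2\kappa}.$$

Optimizing over $\kappa$ proves the first bound. The bound on Err follows because the loss lies in $[0,4]$.

If guidance stops at $\tau_{1/2}$, take $\kappa=\frac12$. The guided law then equals $L\cdot P$ on $\{I_\tau<1\}$, so the term (6) disappears. ∎

### A.2 Guidance on Separated Scales

Let $X_k=\rho^kG_k$ for $k\le d$, with independent standard Gaussians $G_k$, and put $\xi_k=\operatorname{sgn}X_k$. Suppose that $f$ depends only on $\xi$. Let $F$ be its multilinear extension to $[-1,1]^d$, and assume that no $F_n$ vanishes on this cube. For a fixed proxy, define the smooth function

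$$\Psi=\frac\lambda N\sum_n\frac{\langle c_n,F_n\rangle}{|F_n|},\qquad\text{and put}\qquad \Psi_k(r)=\Psi(\xi_1,\dots,\xi_{k-1},r,0,\dots,0).$$

**Lemma A.1.** *Suppose that the posterior is the prior conditioned on a nonzero value of $G_d$. Then the guided SDE almost surely does not fail. As $\rho\to0$, the law of the first $d-1$ signs of its output converges to the law $Q$ given by*

$$Q(\xi_k=1\mid\xi_1,\dots,\xi_{k-1})=\frac{\int_{-1}^0e^{-2\Psi_k(r)}dr}{\int_{-1}^1e^{-2\Psi_k(r)}dr}. \tag{8}$$

*Proof.* Run the unguided process before $s_0$. Define

$$U^k_t=\rho^kZ^k_{t/\rho^{2k}},\qquad h(t,u)=2\Phi\big(u/\sqrt{1+t}\big)-1,\qquad \nu^k_t=h(t,U^k_t),\qquad \sigma^k_t=\partial_uh(t,U^k_t),$$

where $\Phi$ is the normal distribution function. Then $m(s,Z_s)=F(V_s)$ with $V^k_s=\nu^k_{\rho^{2k}s}$.

Under the unguided posterior law $P$, the $U^k$ are independent and their laws do not depend on $\rho$. Each $\nu^k$ runs from $0$ to $\xi_k$. Let $w^k$ be the innovation Brownian motion of $U^k$. For $k<d$ we have $d\nu^k=\sigma^kdw^k$.

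*Step 1: finite energy.* Let $C$ bound all $|\partial_k\Psi|$. The field $b$ is bounded, so the guided equation has a global solution.

For $k<d$, the guided drift of $V^k$ is at most $C\,d\langle V^k\rangle$ in absolute value. With $\kappa=2C+2$, the bounded process $e^{\kappa V^k}$ thus has drift at least $\kappa e^{-\kappa}d\langle V^k\rangle$. Hence $\langle V^k\rangle_\infty=\int(\sigma^k_t)^2dt$ has finite mean.

For $k=d$, we have $|\sigma^d_t|\le(1+t)^{-1/2}$, so guidance moves $U^d_t$ by $O(\sqrt t)$. Therefore $U^d_t/t\to G_d\neq0$, and $\sigma^d_t$ decays exponentially.

It follows that $\int|b|^2ds<\infty$ almost surely, with or without guidance. Apply Girsanov's theorem up to the time at which this integral reaches $j$, and let $j\to\infty$. The guided law has density

$$L_\rho=\prod_k\exp\Big(\int H^{k,\rho}dw^k-\tfrac12\int(H^{k,\rho})^2dt\Big),\qquad H^{k,\rho}_t=\mathbf 1_{t\ge\rho^{2k}s_0}\,\sigma^k_t\,\partial_k\Psi\big((\nu^j_{\rho^{2(j-k)}t})_j\big)$$

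with respect to $P$. In particular, the sampler does not fail.

*Step 2: the limit density.* Fix $t>0$. As $\rho\to0$, the $j$-th argument of $\partial_k\Psi$ tends to $\xi_j$ for $j<k$ and to $0$ for $j>k$. By domination, $H^{k,\rho}\to\sigma^k\Psi_k'(\nu^k)$ in $L^2(dt)$ almost surely.

The process $w^k$ remains Brownian when all other coordinates are revealed at time zero. So the stochastic integrals converge in probability, and $L_\rho\to L=\prod_k\mathcal E_k$, where $\mathcal E_k$ is the stochastic exponential of $\int\sigma^k\Psi_k'(\nu^k)dw^k$.

The factor $\mathcal E_k$ depends only on $U^k$ and the earlier signs. Step 1, applied to this single coordinate, shows that it has mean one given those signs. Hence $\mathbb EL=1$, and Scheffé's lemma gives $L_\rho\to L$ in $L^1$.

*Step 3: exit probabilities.* Let $k<d$. Under $L\cdot P$, given the earlier signs, $\nu^k$ has drift $\Psi_k'(\nu^k)\,d\langle\nu^k\rangle$. So $\int_0^{\nu^k}e^{-2\Psi_k}$ is a bounded martingale. It starts at zero, and $\nu^k$ ends at $\xi_k$. This gives (8). ∎

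If every coordinate is observed, the argument for $k=d$ shows that the sampler returns $X$.

### A.3 Proof of Proposition 4.4

For signs $\xi_1,\dots,\xi_K$, define

$$\vartheta_k=\frac\pi6+\frac\pi3\sum_{j\le k}\xi_j,\qquad g=e^{\mathrm i\vartheta_K},\qquad \eta_k=-\xi_k\operatorname{sgn}\sin\vartheta_{k-1},\qquad T=\frac1K\sum_k\eta_k.$$

Under the prior the $\eta_k$ are independent uniform signs, so $T\to0$ in probability as $K\to\infty$. The multilinear extension of $g$ is

$$\bar g(\nu)=e^{\mathrm i\pi/6}\prod_k\Big(\tfrac12+\tfrac{\sqrt3}2\,\mathrm i\,\nu_k\Big).$$

It never vanishes. At $(\xi_1,\dots,\xi_{k-1},r,0,\dots,0)$ its argument is $\vartheta_{k-1}+\arctan(\sqrt3r)$.

**Lemma A.2.** *For every $\gamma>0$ there is $\beta=\beta(\gamma)>0$ with the following property. Suppose that the signs follow (8), and that each $\Psi_k(r)$ differs from $\gamma\cos(\vartheta_{k-1}+\arctan(\sqrt3r))$ by a function of oscillation at most $\beta$. Then $Q(T<\beta/2)\le4/(\beta^2K)$.*

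*Proof.* Without the perturbation,

$$\Psi_k(r)-\Psi_k(-r)=-2\gamma\sin\vartheta_{k-1}\,\sin\arctan(\sqrt3r).$$

So (8) gives $\eta_k$ a positive conditional mean. The angle takes only six values modulo $2\pi$, all with nonzero sine, so this mean is at least some $2\beta>0$. The perturbation changes the log-odds by at most $2\beta$, and hence the mean by at most $\beta$. Apply Chebyshev's inequality to the sum of the martingale differences. ∎

Put $\chi=-1$ if $T\ge\beta/2$ and $\chi=1$ otherwise.

**The instance.** Identify $\mathbb R^4$ with $\mathbb C^2$. Take $d=K+1$, observe $Y=X_d$, and write $\zeta=\xi_d$. Fix a small $\delta>0$, and set

$$\delta'=\sqrt{1-\delta^2},\qquad \beta=\beta(\lambda\delta/N),\qquad \Gamma=\min\{1,\max\{0,2T/\beta\}\}.$$

Define

$$f_1=(\delta'\zeta\chi,\ \delta g),\qquad c_1=(\delta'\zeta,\ \delta),$$

$$f_n=(e^{\mathrm i(\pi-\delta)\Gamma},\ 0),\qquad c_n=(1,0)\qquad(n\ge2).$$

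On the cube, $|F_1|\ge\delta2^{-K}$ and $|F_n|\ge\sin(\delta/2)$ for $n\ge2$. So Lemma A.1 applies.

Under the prior, $\chi\to1$ and $\Gamma\to0$ in probability. Also $\mathrm{MisREPA}\le\frac2N\sum_n(1-|\mathbb Ef_n|)$. Hence, uniformly in $\rho$,

$$\limsup_{K\to\infty}\mathrm{ApproxErr}\le4\delta^2,\qquad \limsup_{K\to\infty}\mathrm{MisREPA}\le2/N.$$

**The guided output.** For $k\le K$, the sign $\zeta$ is averaged out in $\Psi_k$. So $F_1=(0,\delta\bar g)$ there, and the first patch contributes exactly the potential of Lemma A.2 with $\gamma=\lambda\delta/N$.

To bound the contribution of the other patches, couple the two continuations after $\xi_k=\pm1$. Their angles differ by $\pm2\pi/3$ modulo $2\pi$. Give them opposite signs until they meet and equal signs afterwards. At each step they meet with probability $\frac12$, and otherwise they again differ by $\pm2\pi/3$.

The two values of $T$ therefore differ by at most $6/K$ in mean. So the two conditional means of $f_n$ differ by at most $12\pi/(\beta K)$. Since $|F_n|\ge\sin(\delta/2)$, these patches contribute an oscillation $O(1/K)$, uniformly in $k$ and in the earlier signs.

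Lemma A.2 now gives $Q(T\ge\beta/2)\to1$ for both values of $\zeta$. On this event $|f_n-c_n|^2\ge4-4\delta^2$ for every $n$. Choose $\delta$ small, then $K$ large, then $\rho$ small. ∎

In these limits the mean feature of the first patch tends to zero, with or without guidance. The mean feature of every other patch changes from $(1,0)$ to $(-1,0)$. This gives the MMD value stated in Section 4.

The proxy can also be realized as the encoding of the masked image, as in [2]. Masked images form a null set, on which we may define $f$ freely.

### A.4 Proof of Theorem 4.5

**Lemma A.3 (Ladder).** *There is an absolute constant $C_1\ge1$ with the following property. If $0<\theta\le1$, $0<\Delta\le10^{-3}$ and $\lambda\Delta(\theta+\Delta)\ge136$, then some instance has*

$$\mathrm{ApproxErr}\le\theta^2,\qquad \mathrm{MisREPA}\le C_1\Delta^2,\qquad \mathrm{Err}\ge2^{-12}.$$

*Proof.* We make all patches identical, so we may take $N=1$.

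*Step 1: the angles.* Put $d_k=\Delta(5/4)^k$, and let $K$ be the largest index with $d_K\le10^{-3}$. Start from $x_0=-\Delta$. Obtain $x_k$ from $x_{k-1}$ by a step in the direction of $\theta$, of length $h_k\in\{d_k,3d_k\}$, chosen so that $|x_k-\theta|\ge d_k$. This is possible because the two candidates are $2d_k$ apart.

Then $|x_k|\le15d_k$. The gap $y_k=|x_k-\theta|$ is at least $\max\{d_k,\theta-15d_k\}$, so

$$y_k\ge\frac{\theta+\Delta}{17},\qquad h_k\le4y_{k-1},\qquad y_k\le1.015. \tag{9}$$

We next define angles $\omega_k$ and complex numbers $w_k,z_k$ backward, by

$$w_k=\frac{1+e^{2\mathrm i\omega_k}}2=e^{\mathrm i\omega_k}\cos\omega_k,\qquad z_{K+10}=0,\qquad z_{k-1}=\frac{z_k+w_k}2.$$

For $K<k\le K+10$ take $\omega_k=x_K$, so that $\arg z_K=x_K$. For $k\le K$ choose $\omega_k$ so that $\arg z_{k-1}=x_{k-1}$. This means

$$\cos\omega_k\,\sin(\omega_k-x_{k-1})=-|z_k|\sin(x_k-x_{k-1}).$$

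The intermediate value theorem gives a solution with $|\omega_k-x_{k-1}|\le2h_k$. Thus $|\omega_k|\le21d_k$.

For $k\le K$, every point $z_k(r)=\frac{1+r}2z_k+\frac{1-r}2w_k$ with $|r|\le1$ has modulus at most $1$. Its real part is at least $(1-2^{-10})\cos^2(0.021)>0.998$. Moreover,

$$|z_k(r)|\sin\big(\arg z_k(r)-x_{k-1}\big)=r\,|z_k|\sin(x_k-x_{k-1}),$$

because the left side is affine in $r$ and vanishes at $0$. Consequently

$$\arg z_k(r)-x_{k-1}=r(x_k-x_{k-1})(1+\epsilon_r),\qquad|\epsilon_r|\le0.01. \tag{10}$$

*Step 2: the instance.* Use the Gaussian prior of Appendix A.2. In order, its signs are $K+10$ ladder signs, $K'$ signs that define $g$ and $\chi$ as in Appendix A.3, and a final sign $\zeta$. Take $\delta=\theta/10$, $\delta'=\sqrt{1-\delta^2}$ and $\beta=\beta(\lambda\delta)$. Let $\tau$ be the index of the first negative ladder sign, with $\tau=\infty$ if there is none. Set

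$$f=\begin{cases}(1,0),&\tau<\infty,\ \zeta=1,\\ (e^{2\mathrm i\omega_\tau},0),&\tau<\infty,\ \zeta=-1,\\ (\delta'\zeta\chi,\ \delta g),&\tau=\infty.\end{cases}$$

If $\zeta=1$, only the last coordinate is observed, and $c=(\delta'e^{\mathrm i\theta},\delta)$. If $\zeta=-1$, all of $X$ is observed, and $c=f(X)$.

The second component of $F$ is $\delta\bar g\prod_{k\le K+10}\frac{1+\nu_k}2$. Where it vanishes, the first component has positive real part. So Lemma A.1 applies when $\zeta=1$.

We have $\limsup_{K'\to\infty}\mathrm{ApproxErr}\le\frac12(\theta+4\delta)^2<\theta^2$. Comparing the optimal head with the constant $(1,0)$ gives

$$\mathrm{MisREPA}\le\sum_{k\le K}2^{-k}(42d_k)^2+4\cdot2^{-K}\le C_1\Delta^2.$$

Here we used $(5/4)^2<2$ and $2^{-K}\le(5/4)^{-2K}\le(1250\Delta)^2$.

*Step 3: the guided output.* Let $\zeta=1$, and suppose that the first $k-1$ ladder signs are positive. As $K'\to\infty$ we have $\bar g(0)\to0$. So the potential at step $k$ converges boundedly, for $r<1$, to

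$$\psi_k(r)=\lambda\delta'\cos(\arg z_k(r)-\theta).$$

For $k>K$ this is constant, so each of the last ten steps continues with probability $\frac12$.

Let $k\le K$ and $0\le r\le1$. Write the difference of cosines as a product of sines, and use (9), (10) and $\sin t\ge\frac34t$ on $[0,1.2]$. This gives

$$\psi_k(r)-\psi_k(-r)\ge2\lambda\delta'\big(\tfrac34\big)^2(0.96\,y_{k-1})(0.99\,rh_k)\ge\lambda\delta'y_{k-1}h_kr.$$

The function $e^{-2\psi_k(-r)}$ is increasing on $[0,1]$. By (8) and Chebyshev's integral inequality, the limiting probability of stopping at step $k$ is at most

$$\frac{\int_0^1e^{-2\psi_k(r)}dr}{\int_0^1e^{-2\psi_k(-r)}dr}\le\int_0^1e^{-2\lambda\delta'y_{k-1}h_kr}dr\le\frac{17\,(4/5)^k}{\lambda\Delta(\theta+\Delta)}.$$

These bounds sum to at most $\frac12$. Hence $\liminf_{K'\to\infty}Q(\tau=\infty)\ge2^{-11}$.

Given $\tau=\infty$, Lemma A.2 shows that $\chi=-1$ with probability tending to one. In that case $|f-c|^2\ge\delta'^2|1+e^{\mathrm i\theta}|^2>3$. Since $\zeta=1$ with probability $\frac12$, it suffices to take $K'$ large and then $\rho$ small. ∎

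*Proof of Theorem 4.5.* Theorem 4.3 gives both upper bounds.

For the lower bounds, note that mixing instances through a class label averages the triple $(\mathrm{ApproxErr},\mathrm{MisREPA},\mathrm{Err})$. A constant encoder with $c=f$ or $c=-f$ gives the triple $(0,0,0)$ or $(4,0,4)$.

Give the instance of Proposition 4.4 the weight $p_1=\min\{1,\mu/(2/N+\epsilon)\}$. Give $(4,0,4)$ the weight $\min\{1-p_1,(a-\epsilon)/4\}$, and give the rest to $(0,0,0)$. Letting $\epsilon\downarrow0$ yields, for every $\lambda>0$,

$$\mathcal W_{\rm sde}\ge\min\{4,\ a+2N\mu\}. \tag{11}$$

This proves the second assertion. For the first, put

$$p=\min\Big\{1,\frac{\lambda(\sqrt{a\mu}+\mu)}{136\,C_1}\Big\},\qquad\theta=\sqrt{a/p},\qquad\Delta=\sqrt{\mu/(C_1p)}.$$

Then $\lambda\Delta(\theta+\Delta)\ge136$. If $\theta>1$ or $\Delta>10^{-3}$, then $a+\mu\ge10^{-6}p$, and (11) gives $\mathcal W_{\rm sde}\ge10^{-6}p$. Otherwise, mix the instance of Lemma A.3, with weight $p$, and $(0,0,0)$. This gives $\mathcal W_{\rm sde}\ge2^{-12}p$. Together with (11), these bounds prove the first assertion. ∎

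### A.5 Proof of Theorem 4.6

Again take identical patches, now with values in $\mathbb C$. Fix $\theta\in(0,\frac18]$, and put

$$\delta=\theta^2,\qquad c=e^{\mathrm i\theta},\qquad C_0=\frac{2\lambda}{\delta\sin(3\theta/8)},\qquad R=C_0+\frac1\delta.$$

Let $\ell$ be an integer, $\epsilon=\theta/(4\ell)$ and $K=\lfloor\ell^{3/2}\rfloor$. Choose $\ell$ so large that

$$\lambda\epsilon\le\tfrac12,\qquad K/\ell^2\le\theta,\qquad\tfrac18K\lambda\theta\epsilon\operatorname{sech}^2(R+5)>2R+6. \tag{12}$$

The scale $\rho\le\frac14$ is chosen last.

**The instance.** Take independent uniform signs $\xi_1,\dots,\xi_K$ and an independent $\zeta\sim\mathrm{Bernoulli}(\delta)$. Put

$$Y=\sum_{k\le K}\rho^k\xi_k,\qquad X=Y+\rho^{K+1}\zeta.$$

Let $\phi$ be the final value of the walk $\epsilon(\xi_1+\dots+\xi_k)$, stopped on reaching $\pm\theta/4$. Set $f=e^{\mathrm i\phi}$ if $\zeta=0$, and $f=-c$ if $\zeta=1$.

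The constant $c$ is a possible head, so $\mathrm{MisREPA}\le\mathrm{ApproxErr}\le6\theta^2$. The features lie in an arc of length $\pi-3\theta/4$, so $|m|\ge\sin(3\theta/8)$ everywhere.

Fix signs for which the walk never stops. By Kolmogorov's inequality, such signs have total probability at least $1-\theta$.

**Step 1: the noise variable.** Put $\sigma=\sqrt s$. For an atom $x$ of the prior, write $Z_s=sx+\sigma g$. Then (2) becomes

$$\frac{dg}{d\sigma}=\hat x^Y-x+b. \tag{13}$$

The head weights an atom $x'$ in proportion to its prior mass times $\exp(g\sigma(x'-x)-\sigma^2(x'-x)^2/2)$. Under these weights $\partial_zm=\operatorname{Cov}(f,X)$, and its modulus is at most twice the mean of $|X-x|$. Ratios of prior masses are at most $1/\delta$. Hence

$$|b|\le C_0\sum_{x'}|x'-x|\exp\big(g\sigma(x'-x)-\sigma^2(x'-x)^2/2\big). \tag{14}$$

On a strip $|g|\le B$, a term with $|x'-x|=\Delta$ has an envelope whose integral over $[\sigma_1,\sigma_2]$ is

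$$C_0\int_{\Delta\sigma_1}^{\Delta\sigma_2}e^{Bt-t^2/2}dt. \tag{15}$$

Two atoms whose digits first differ at level $j$ are at distance between $\rho^j$ and $3\rho^j$. Here $\zeta$ counts as level $K+1$.

Until Step 4 we take $x=Y$. Initially $g$ is a standard Gaussian plus $\sqrt{s_0}\rho^{K+1}\zeta$. So for small $\rho$, with probability at least $1-\theta$, it starts in $[-R,R]$. Assume that it does.

**Step 2: one scale.** For $k\le K$, let window $k$ be $\rho^{-k+1/2}\le\sigma\le\rho^{-k-1/2}$, with the first window extended down to $\sqrt{s_0}$. Put $v=\rho^k\sigma$, and define

$$m^\pm=\mathbb E[f\mid\xi_1,\dots,\xi_{k-1},\ \xi_k=\pm1],\qquad \mathcal C_k(\nu)=\cos\Big(c,\ \tfrac{1+\nu}2m^++\tfrac{1-\nu}2m^-\Big).$$

We claim that on this window

$$\frac{dg}{dv}=\lambda\,\mathcal C_k'(\nu)(1-\nu^2)+E_k(v,g),\qquad\nu=\tanh(gv+\xi_kv^2), \tag{16}$$

where $\int\sup_{|g|\le B}|E_k|\,dv\to0$ as $\rho\to0$, for each fixed $B$.

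To see this, first let $v$ range over a compact subset of $(0,\infty)$. Atoms that differ from $Y$ before level $k$ have exponentially small weight. The later digits keep their prior law in the limit, and digit $k$ has limiting mean $\nu$. So, uniformly,

$$m\to\tfrac{1+\nu}2m^++\tfrac{1-\nu}2m^-,\qquad\rho^{-k}\operatorname{Cov}(f,X)\to\tfrac12(m^+-m^-)(1-\nu^2).$$

The rest of the window is controlled by (15). Indeed, $\Delta\sigma\ge\rho^{-1/2}$ for levels $j<k$, $\Delta\sigma\le3\rho^{1/2}$ for $j>k$, and $\Delta\sigma\in[v,3v]$ for $j=k$. The main term of (16) also has an integrable envelope. Finally, $0\le\hat x^Y-Y\le\rho^{K+1}$, so this term contributes at most $\rho^{1/2}$. This proves the claim.

Next we show that

$$\theta\epsilon/4\le\mathcal C_k'\le\epsilon. \tag{17}$$

Continue the two walks after $\xi_k=\pm1$ with the same signs. Their final values satisfy $\phi^+\ge\phi^-$, and optional stopping gives $\mathbb E(\phi^+-\phi^-)=2\epsilon$. Also,

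$$m^+-m^-=(1-\delta)\,\mathbb E\int_{\phi^-}^{\phi^+}\mathrm ie^{\mathrm it}dt.$$

Every point $m$ between $m^-$ and $m^+$ has $|m|\ge\frac12$ and an argument $\gamma$ with $|\gamma|\le\theta/2$. At such a point,

$$\mathcal C_k'=\frac{\sin(\theta-\gamma)}{|m|}\cdot\frac{1-\delta}2\,\mathbb E\int_{\phi^-}^{\phi^+}\cos(t-\gamma)\,dt.$$

Since $|t|\le\theta/4$, this gives (17).

**Step 3: accumulation.** We first show that $g$ stays bounded independently of $\rho$. Suppose that $|g|\le B$ at the start of a window, with $B\ge1$. Take $\rho$ so small that the integrated error in (16), on the strip $|g|\le3B+5$, is at most $1$.

Inside this strip, (12) and (17) give $|g|\le B+1+v/2$. For $v\ge4(B+1)$ it follows that $|gv+\xi_kv^2|\ge v^2/4$, and so $1-\nu^2\le4e^{-v^2/2}$. The variation of $g$ over the window is therefore at most $1+2(B+1)+1$, and $g$ does not leave the strip. By induction, $|g|\le B_*$ on all $K$ windows, with $B_*$ independent of $\rho$.

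Now take $\rho$ so small that the errors on this strip total at most $1$ over all windows. The main term of (16) is nonnegative, so $g$ never drops by more than $1$ from an earlier value.

Suppose that $g$ never exceeds $R+4$. Then the interval $v\in[\frac12,1]$ of each window adds at least $\frac18\lambda\theta\epsilon\operatorname{sech}^2(R+5)$ to $g$, which contradicts (12). Hence $g\in[R+3,B_*]$ at the end of window $K$.

**Step 4: the rare atom.** Recenter at $x_1=Y+\rho^{K+1}$, and put $v=\rho^{K+1}\sigma$. The new noise variable is $\tilde g=g-v$, and it starts in $[R+2,B_*]$.

Given $Y$ and $Z_s$, the probability of $\zeta=0$ is at most $\delta^{-1}e^{-\tilde gv-v^2/2}$. By (13) and (14), as long as $R\le\tilde g\le B_*+2$,

$$\Big|\frac{d\tilde g}{dv}\Big|\le(\delta^{-1}+C_0)\,e^{-Rv}+E(v).$$

Here $E$ collects the atoms that differ from $x_1$ at a level $j\le K$. By (15), its integral over the entire remaining time tends to zero with $\rho$.

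The total variation of $\tilde g$ is thus at most $1+o(1)<2$, and $\tilde g$ stays in this strip forever. Therefore $Z_s/s\to x_1$, where $f(x_1)=-c$.

There are finitely many sign sequences, so one small $\rho$ works for all of them. We obtain $\mathrm{Err}\ge4(1-\theta)^2$. Letting $\theta\downarrow0$ proves $\mathcal W_{\rm flow}=4$.

If $u$ is replaced by $m$ in (3), then (14) still holds, and $\mathcal C_k'$ becomes $\frac{1-\delta}2\mathbb E\int_{\phi^-}^{\phi^+}\sin(\theta-t)\,dt$. This also satisfies (17), so the rest of the proof is unchanged. ∎
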